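# Estimating the Maximal Sharpe Ratio from Large Gaussian Panels: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $T$ i.i.d. Gaussian vectors of $N$ excess returns, with $N/T\to c\in(0,\infty)$ and unknown mean $\mu$ and covariance $\Sigma$. The eigenvalues of $\Sigma$ lie in a known interval bounded away from zero and have a limiting distribution $H$. The maximal Sharpe ratio has a known upper bound. We prove that the minimax rate for estimating $\mu^\top\Sigma^{-1}\mu$ is $T^{-\omega/2+o(1)}$, where $\omega$ is an explicit harmonic measure. One estimator attains this exponent for every $H$, using only the eigenvalues of the PCA and risk-premium PCA matrices.

Suppose in particular that residuals are i.i.d. with known variance and that the cap on the number of factors grows faster than $\log T$ but slower than $T$. Then the exponent is $1/2$ for $c\le1$ and $\frac2\pi\arctan(c^{-1/4})$ for $c>1$. In this model, under a bound on the factors' Sharpe ratio, we also find the sharp threshold at which pricing errors can be told apart from risk premia.

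## 1. Introduction

### Motivation

The squared maximal Sharpe ratio $\mu^\top\Sigma^{-1}\mu$ is the smallest variance of a mean-one stochastic discount factor (Hansen and Jagannathan, 1991). Traded factors price the cross-section exactly when they attain it. It is therefore the benchmark for any factor model.

Pelger and Lettau (2017) showed that much of this number can come from factors too weak for PCA to detect. They introduced risk-premium PCA (RP-PCA) to find such factors, and developed its theory for a fixed number of them. Two questions remain:

- If the number of weak factors is unknown, how accurately can any method measure the benchmark?
- Can another method measure it at a better rate than one based on RP-PCA?

### Contribution of this paper

All results are for i.i.d. Gaussian returns and $N/T\to c$, with known bounds on the spectrum and the Sharpe ratio (Assumption 1).

- **The phase transition is one point of a curve in the complex plane.** On one side of the curve, $\mu^\top(\Sigma-\zeta)^{-1}\mu$ can be estimated at rate $T^{-1/2}$. A total variation bound shows that differences confined to the other side can be undetectable by every test (Theorem 1). This bound is the main new tool.
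- **The exact minimax exponent**, for every limiting spectrum and with strong factors allowed (Theorem 2). It is below $1/2$ exactly when $c>1$. Two spectra, those of PCA and RP-PCA, suffice to attain it.
- **Closed forms** for factor models with i.i.d. errors and for covariance matrices with spectrum in a bounded interval (Corollaries 1 and 2).
- **A sharp threshold for mispricing.** With i.i.d. errors, a growing number of factors and a bound on their Sharpe ratio, the threshold has order $1/\log T$, and we find its constant (Theorem 3).

### Literature

**Weak factors**

- Onatski (2012), Benaych-Georges and Nadakuditi (2011), Bai and Yao (2012): phase transitions for PCA.
- Onatski, Moreira and Hallin (2013): limits of detection below the transition, without risk premia.
- Pelger and Lettau (2017), Lettau and Pelger (2020): RP-PCA.

**Estimating the maximal Sharpe ratio**

- Bai, Liu and Wong (2009), El Karoui (2010): bias corrections for $c<1$.
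- Da, Nagel and Xiu (2024): the gap between feasible and infeasible Sharpe ratios.
- Hong, Li and Pan (2026): consistency for $c>1$ with bounded spectrum. Our statistic $\hat m$ is a rearrangement of their bias-adjusted transform, which is in the tradition of Bai, Miao and Pan (2007) and Mestre (2008).
- Verzelen and Gassiat (2018), Kong and Valiant (2018): the regression analogue. Kong and Valiant bound the sample size needed for a fixed accuracy. Their error bound at polynomial degree $k$ carries a factor $k^{O(k)}$, so it yields no polynomial rate when $N\asymp T$.

**Methods**

- Donoho and Liu (1991), Polyanskiy and Wu (2019): lower bounds by convex duality.
- Polyanskiy, Suresh and Wu (2017): statistical exponents from complex analysis.
- Silverstein and Choi (1995): the inverse Stieltjes transform that underlies our regions.
- Products over distinct indices are the estimators of Kong and Valiant. We use related products to prove a lower bound.

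### Agenda

Section 2 sets up the model and Section 3 illustrates it. Section 4 states the main results and Section 5 treats mispricing. Proofs are in the Appendix.

## 2. The Model

### Approximate factor model

Excess returns follow $X_t=\alpha+\Lambda F_t+e_t$, so that
$$\mu=\alpha+\Lambda\mu_F,\qquad \Sigma=\Lambda\Sigma_F\Lambda^\top+\Sigma_e .$$
The main results restrict only the pair $(\mu,\Sigma)$, which we call a *market*. Markets depend on $T$.

**Assumption 1: Large Gaussian panel**

1. The rows of the $T\times N$ matrix $X$ are i.i.d. $N(\mu,\Sigma)$, and $N/T\to c\in(0,\infty)$.
2. The eigenvalues of $\Sigma$ lie in $\mathcal I=[a,b]\cap\mathbb R$, where $0<a<b\le\infty$ are known.
3. Their empirical distribution converges weakly to a probability measure $H$ on $\mathcal I$.
4. $\mu^\top\Sigma^{-1}\mu\le s^2$ for a known $s>0$.

With $b=\infty$, factors of every strength are allowed.

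**Definition: Premium measure**

Let $(\sigma_i,u_i)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Set
$$\nu=\sum_i(u_i^\top\mu)^2\delta_{\sigma_i},\qquad m_\nu(\zeta)=\int\frac{d\nu(x)}{x-\zeta}=\mu^\top(\Sigma-\zeta)^{-1}\mu .$$

The squared maximal Sharpe ratio is $m_\nu(0)$. We treat $m_\nu(-\lambda)$ for every fixed $\lambda\ge0$. This is the value of the mean-variance problem with a ridge penalty, as in Kozak, Nagel and Santosh (2020).

**Definition: Hidden and visible regions**

Put
$$\Psi(\zeta)=c\int\frac{t^2}{|t-\zeta|^2}\,dH(t),\qquad U=\{\zeta\in\mathbb C:\Psi>1\},\qquad V=\{\zeta\notin\mathbb R:\Psi<1\}.$$
The *hidden region* $U$ and the *visible region* $V$ are open. For $\zeta\notin\mathcal I$ define the harmonic measure
$$\omega(\zeta)=\mathbb P\big(\text{planar Brownian motion from }\zeta\text{ reaches }\mathbb C\setminus U\text{ strictly before }\mathcal I\big).$$

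Always $\omega>0$, since $V$ is nonempty and $\mathbb C\setminus\mathcal I$ is connected. Also, $\omega(-\lambda)<1$ if and only if $\Psi(-\lambda)>1$. Indeed, $\Psi$ increases on $(-\infty,a]$, so in that case $U$ contains a neighbourhood of $[-\lambda,a]$. Note that $\Psi(0)=c$.

### Estimator

The RP-PCA matrix is $S_\gamma=\frac1TX^\top(I+\frac\gamma T\mathbb 1\mathbb 1^\top)X$, and $S_{-1}$ is the sample covariance matrix. For $z$ in the upper half-plane $\mathbb C_+$ define
$$g(z)=\frac1T\Big(\operatorname{tr}(S_{-1}-z)^{-1}+\frac{N-T+1}{z}\Big),\qquad \hat\zeta(z)=-\frac1{g(z)},$$
$$\hat m(z)=-z\,g(z)\,\frac{\det(S_0-z)}{\det(S_{-1}-z)}-1 .$$
Let $\hat\nu$ minimize, to within $1/T$, the convex objective function
$$\mathcal L(\nu')=\int_{\mathbb C_+}\big|\hat m(z)-m_{\nu'}(\hat\zeta(z))\big|^2\,e^{-|z|-1/\operatorname{Im}z}\,dA(z)$$
over positive measures $\nu'$ on $\mathcal I$ with $\int d\nu'/x\le s^2$. Here $dA$ is area. Searching a countable dense set gives a measurable choice. The estimator is $m_{\hat\nu}(-\lambda)$.

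⇒ The estimator uses only the eigenvalues of $S_{-1}$ and $S_0$. It needs neither $H$ nor the number of factors.

## 3. Illustration

**Assumption 2: Factor model with i.i.d. errors**

Assumption 1.1 holds and $\Sigma_e=\sigma_e^2I$ with $\sigma_e>0$ known. There are at most $K_T$ factors, of any strength, where $K_T/\log T\to\infty$ and $K_T/T\to0$.

Here $\mathcal I=[\sigma_e^2,\infty)$ and $H=\delta_{\sigma_e^2}$. The hidden region is the disc
$$|\zeta-\sigma_e^2|<\sqrt c\,\sigma_e^2 .$$
Its right endpoint is the familiar phase transition: with unit-norm loadings, PCA detects a factor when its variance exceeds $\sqrt c\,\sigma_e^2$.

Its left endpoint passes the origin at $c=1$. Beyond that point, $m_\nu(0)$ must be extrapolated from outside the disc, and weak priced factors on the radius $U\cap\mathcal I$ obstruct the extrapolation. Corollary 1 gives the resulting rate $T^{-\beta+o(1)}$:

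| $c$ | $\le1$ | 2 | 5 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|
| $\beta$ | 1/2 | 0.445 | 0.375 | 1/3 | 0.268 | 0.195 |

## 4. Weak and Strong Factor Model

**Theorem 1: What a large panel reveals**

(a) *Visible region.* Under Assumption 1, for every compact $F\subset V$,
$$\sup_F|m_{\hat\nu}-m_\nu|=O_P(T^{-1/2}).$$

(b) *Hidden region.* Let Assumption 1.1 hold, let $H$ have finite support in $\mathcal I$, and fix a compact $Z\subset U$. For each $T$ make the following construction.

- Take positive measures $\nu_0,\nu_1$ of bounded mass on points $x_1,\dots,x_K\in Z\cap\mathcal I$, with $K=o(T)$.
- Let $\Sigma$ be diagonal. It lists each $x_k$ twice, and its other entries are atoms of $H$, in proportions converging to those of $H$.
- Let $\mu_j$ equal $\nu_j(\{x_k\})^{1/2}$ on the first copy of each $x_k$, and zero elsewhere.
- Let $P_j$ be the law of $X$ under $(O\mu_j,O\Sigma O^\top)$, where $O$ is a uniformly random orthogonal matrix.

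Then, with $C$ depending only on $c$, $H$ and $Z$,
$$d_{TV}(P_0,P_1)\le C\sqrt T\,\sup_{\zeta\notin Z}|m_{\nu_1}(\zeta)-m_{\nu_0}(\zeta)|+o(1).$$

**Definition: Minimax exponent**

A family of sequences of markets has *minimax exponent* $\beta$ for a target if both of the following hold.

- Some estimator has error $o_P(T^{-\beta+\varepsilon})$ for every $\varepsilon>0$ along every sequence in the family.
- For every estimator and every $\varepsilon>0$, some sequence in the family has $\liminf\mathbb P(|\text{error}|>T^{-\beta-\varepsilon})\ge1/2$.

**Theorem 2: Exact minimax exponent**

Fix $c,a,b,s,H$ and $\lambda\ge0$. The sequences satisfying Assumption 1 have minimax exponent $\omega(-\lambda)/2$ for $\mu^\top(\Sigma+\lambda)^{-1}\mu$. The estimator $m_{\hat\nu}(-\lambda)$ attains it.

⇒ The exponent is $1/2$ if and only if $c\int t^2(t+\lambda)^{-2}dH(t)\le1$.

⇒ Knowing $H$, or using the sample eigenvectors, cannot improve the exponent.

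**Corollary 1: Factor model with i.i.d. errors**

Under Assumptions 2 and 1.4, the minimax exponent for $\mu^\top\Sigma^{-1}\mu$ is
$$\beta=\min\Big\{\frac12,\ \frac2\pi\arctan\big(c^{-1/4}\big)\Big\}.$$
For $c>1$, the lower bound already holds among markets with $\alpha=0$ and $O_\varepsilon(\log T)$ factors, all below the phase transition.

**Corollary 2: Bounded spectrum**

Let $c>1$ and $b<\infty$. Under Assumptions 1.1, 1.2 and 1.4, with no condition on the limiting spectrum, the minimax exponent for $\mu^\top\Sigma^{-1}\mu$ is
$$\beta=\frac{\Phi(c^{-1/2})}{2\,\Phi(1)},\qquad \Phi(y)=\int_r^y\frac{dx}{\sqrt{x(x-r)(1-rx)}},\qquad r=\frac{1-a/b}{\sqrt c}.$$

Both corollaries cover every sequence drawn from the stated class, so their upper bounds are uniform over that class.

## 5. Extension: Risk or Mispricing

A weak factor with a high Sharpe ratio resembles a pricing error. Theorem 1 determines when the two can be separated, for every $c\in(0,\infty)$.

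**Theorem 3: Sharp threshold for pricing errors**

Let Assumption 2 hold with $\sigma_e=1$. Let $\Lambda$ have full column rank, $\Sigma_F\succ0$, $\Lambda^\top\alpha=0$ and $\|\alpha\|\le1$. Suppose $\mu_F^\top\Sigma_F^{-1}\mu_F\le s_F^2$ for a known $s_F>0$. For fixed $\rho>0$, consider testing
$$\alpha=0\qquad\text{against}\qquad\|\alpha\|\ge\rho/\log T .$$

- If $\rho>\pi c^{1/4}s_F$, a test based on $\hat\nu$ has both worst-case error probabilities tending to zero.
- If $\rho<\pi c^{1/4}s_F$, the two worst-case error probabilities of every test sum to at least $1-o(1)$.

With observed or well-estimated factors, tests have power when $\|\alpha\|$ is of order $N^{1/4}T^{-1/2}\asymp T^{-1/4}$ (Pesaran and Yamagata, 2023; Liu, Yan and Wang, 2026). An unknown set of weak factors turns this polynomial rate into a logarithmic one.

## 6. Conclusion

**Results**

- Under Assumption 1, a harmonic measure gives the best exponent for estimating the maximal Sharpe ratio.
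- The eigenvalues of PCA and RP-PCA attain it.
- With i.i.d. errors and $c>1$, logarithmically many weak priced factors rule out root-$T$ estimation.

**Scope**

- Returns are Gaussian and independent over time.
- Theorem 2 leaves factors of size $T^{o(1)}$ undetermined.
- The lower bounds that are slower than root-$T$ use a growing number of priced directions. They make no claim for a fixed number of factors.

## Appendix

We use two published results besides textbook facts.

**Marchenko–Pastur law** (Silverstein and Bai, 1995). Let $Y$ be a $(T-1)\times N$ standard Gaussian matrix with $N/T\to c$, and let the spectral distribution of $\Sigma$ converge to $H$. For $z\in\mathbb C_+$, the quantity $T^{-1}\operatorname{tr}(Y\Sigma Y^\top/T-z)^{-1}$ converges in probability to the unique $g_H\in\mathbb C_+$ solving
$$z=-\frac1{g_H}+c\int\frac{t\,dH(t)}{1+tg_H}.$$

**Two-constants theorem** (Ransford, 1995, §4.3). Let $h$ be analytic with $|h|\le M_2$ on a bounded domain. Suppose $\limsup|h|\le M_1$ at each point of a Borel subset of the boundary. Then $|h(\zeta)|\le M_1^pM_2^{1-p}$, where $p$ is the probability that Brownian motion from $\zeta$ exits through that subset.

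### A. Proof of Theorem 1(a)

**Step 1: Setup.** The statistics are rotation invariant, so take $\Sigma$ diagonal. Write
$$S:=S_{-1}=\Sigma^{1/2}Y^\top Y\Sigma^{1/2}/T,\qquad \bar X=\Sigma^{1/2}(\theta+w/\sqrt T).$$
Here $Y$ is as above, $w\sim N(0,I_N)$ is independent of $Y$, and $\theta=\Sigma^{-1/2}\mu$ has $\|\theta\|\le s$.

With $M=Y\Sigma Y^\top/T$ we have $g=T^{-1}\operatorname{tr}(M-z)^{-1}$. Put
$$\Gamma=-z\,\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}=\big(\Sigma^{-1}-Y^\top Y/(zT)\big)^{-1}.$$
Since $S_0=S+\bar X\bar X^\top$,
$$\hat m=g\,(\theta+w/\sqrt T)^\top\Gamma(\theta+w/\sqrt T)-zg-1,\qquad m_\nu(\hat\zeta)=g\,\theta^\top(\Sigma^{-1}+g)^{-1}\theta. \tag{1}$$

By tightness, there is $b_0$ such that eventually at most $T/4$ eigenvalues of $\Sigma$ exceed $b_0$. Let $b_1=b_0(2+\sqrt c)^2$, and let $\mathcal E$ be the event that $M$ has at least $T/2$ eigenvalues in $[0,b_1]$. The standard bound on $\|Y\|$ and interlacing give $\mathbb P(\mathcal E)\to1$.

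Write $O_2(x)$ for a variable whose $L^2$ norm on $\mathcal E$ is at most $Cx(1+|z|+1/\operatorname{Im}z)^C$. On $\mathcal E$, both $|g|$ and $1/\operatorname{Im}g$ are bounded by such a polynomial.

**Step 2: Entries of $\Gamma$.** Let $I$ be a set of at most two indices, and let $M^{(I)}$ be $M$ with those columns of $Y$ removed. The Schur complement formula gives
$$\Gamma_{II}=(\Sigma_I^{-1}+Q_I)^{-1},\qquad Q_I=T^{-1}Y_I^\top(M^{(I)}-z)^{-1}Y_I .$$
Hence $\Delta=\Gamma-(\Sigma^{-1}+g)^{-1}$ satisfies
$$\|\Delta_{II}\|\le\frac{\|Q_I-g\|}{\lambda_{\min}(\operatorname{Im}Q_I)\,\operatorname{Im}g}.$$

Condition on the other columns. The mean of $Q_I$ differs from $g$ by at most $2/(T\operatorname{Im}z)$, by the rank inequality for resolvents. Its fluctuation has $L^4$ norm at most $C/(\sqrt T\operatorname{Im}z)$.

Since $M^{(I)}\preceq M$, the event $\mathcal E$ implies the same event for $M^{(I)}$, which is independent of $Y_I$. On that event, $\operatorname{Im}Q_I$ dominates $\operatorname{Im}z\,(b_1+|z|)^{-2}T^{-1}$ times a standard Wishart matrix with at least $T/2$ degrees of freedom. The inverse of this Wishart matrix has $L^4$ norm $O(1/T)$, because its diagonal entries are inverse chi-squares.

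Hölder's inequality now gives, uniformly in $i,j$,
$$\Delta_{ij}=O_2(T^{-1/2}),\qquad (g-Q_{\{i\}})\Gamma_{ii}=O_2(T^{-1/2}). \tag{2}$$

**Step 3: The error of $\hat m$.** Changing the sign of column $i$ of $Y$ preserves $M$ and changes the sign of $\Gamma_{ij}$ for $j\ne i$. So distinct entries above the diagonal are orthogonal in $L^2(\mathcal E)$, both to each other and to the diagonal entries. With (2) and $N=O(T)$, this gives
$$\theta^\top\Delta\theta=O_2(T^{-1/2}),\qquad\|\Gamma\theta\|=O_2(1),\qquad\|\Gamma\|_F=O_2(\sqrt T).$$
Integrating over $w$ shows that $\theta^\top\Gamma w/\sqrt T$ and $(w^\top\Gamma w-\operatorname{tr}\Gamma)/T$ are $O_2(T^{-1/2})$.

Finally, $Q_{\{i\}}\Gamma_{ii}=1+z[(S-z)^{-1}]_{ii}$, and these terms sum to $T-1+zTg$. Therefore
$$\frac gT\operatorname{tr}\Gamma-zg-1=\frac1T\sum_i(g-Q_{\{i\}})\Gamma_{ii}-\frac1T=O_2(T^{-1/2}).$$
By (1), $\hat m-m_\nu(\hat\zeta)=O_2(T^{-1/2})$.

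It follows that $\mathcal L(\nu)$ and $\mathcal L(\hat\nu)$ are $O_P(1/T)$. Let $f=m_{\hat\nu}-m_\nu$. The function $f\circ\hat\zeta$ is analytic on $\mathbb C_+$, so the mean value inequality makes it $O_P(T^{-1/2})$ uniformly on compact subsets of $\mathbb C_+$.

**Step 4: The range of $\hat\zeta$.** The Marchenko–Pastur law and equicontinuity give $\hat\zeta\to\zeta_H:=-1/g_H$ locally uniformly in probability. For $\zeta\in V\cap\mathbb C_+$, the point
$$z=\zeta+c\int\frac{t\zeta}{\zeta-t}\,dH(t)$$
has imaginary part $(1-\Psi(\zeta))\operatorname{Im}\zeta>0$. By uniqueness, $\zeta_H(z)=\zeta$.

Rouché's theorem and compactness then give a compact $F'\subset\mathbb C_+$ such that, with probability tending to one, $\hat\zeta(F')$ contains $(F\cup\bar F)\cap\mathbb C_+$. Here $\bar F$ is the conjugate set. Since $f(\bar\zeta)=\overline{f(\zeta)}$, the claim follows. ∎

### B. Proof of Theorem 1(b)

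Let $H=\sum_lh_l\delta_{t_l}$, and let $n_l$ be the number of the remaining $N-2K$ diagonal entries that equal $t_l$. Put
$$\xi_k=(\nu_1-\nu_0)(\{x_k\}),\qquad f=m_{\nu_1}-m_{\nu_0},\qquad L=\lceil\log^2T\rceil,\qquad u=\mathbb 1/\sqrt T.$$

**Step 1: Reduction to a seminorm.** Given the Gram matrix $M=XX^\top$, the randomly rotated data are uniform on the corresponding orbit under both hypotheses. It therefore suffices to compare the two laws of $M$.

We have $M=\sum_iv_iv_i^\top$ with independent columns $v_i\sim N(\sqrt T\mu_iu,\sigma_iI_T)$, where $\mu_i$ is the $i$th coordinate of the mean. Let $R$ range over purely imaginary symmetric $T\times T$ matrices, and set
$$W(t)=R(I+tR)^{-1}.$$
Under the premium measure $\nu_\tau=(1-\tau)\nu_0+\tau\nu_1$, the characteristic function of $M$ is
$$\psi_\tau(R)=\mathbb E_\tau e^{-\operatorname{tr}(RM)/2}=\prod_i\det(I+\sigma_iR)^{-1/2}\exp\Big(-\frac T2\int u^\top W(x)u\,d\nu_\tau(x)\Big).$$

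Let $M^\circ$ be the part of $M$ coming from the mean-zero columns, that is, from all columns except the first copies of the $x_k$. Say that a polynomial $Q$ in these columns *represents* a matrix function $G(R)$ if
$$\mathbb E\big[Qe^{-\operatorname{tr}(RM^\circ)/2}\big]=u^\top G(R)u\cdot\mathbb E\,e^{-\operatorname{tr}(RM^\circ)/2}\quad\text{for all }R.$$
Let $\|G\|_*$ be the infimum of $\|Q\|_{L^2}$ over all such $Q$. This is a seminorm on the representable functions.

If $Q$ represents $\sum_k\xi_kW(x_k)$, then $\partial_\tau\psi_\tau=-\frac T2\mathbb E_\tau[Qe^{-\operatorname{tr}(RM)/2}]$. Integrating over $\tau$ and using uniqueness of Fourier transforms gives
$$d_{TV}(P_0,P_1)\le\frac T2\Big\|\sum_k\xi_kW(x_k)\Big\|_*. \tag{3}$$

**Step 2: A product bound.** Call $\ell=\sum_ld_lW(t_l)$, with $d_l\in\mathbb C$, a *form* of size
$$|\ell|=\Big(T\sum_l\frac{|d_l|^2}{n_lt_l^2}\Big)^{1/2}.$$
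Also call $W(x_k)$ a *special form*, of size $\sqrt T/x_k$. We claim that for large $T$, any product of $j\le2L$ forms, at most one of them special, satisfies
$$\|\ell_1\cdots\ell_j\|_*\le3\sqrt{j/T}\;|\ell_1|\cdots|\ell_j|. \tag{4}$$

For a mean-zero column put $E_i=I-v_iv_i^\top/\sigma_i$. A Gaussian integral gives
$$\mathbb E\big[E_ie^{-v_i^\top Rv_i/2}\big]=\sigma_iW(\sigma_i)\,\mathbb E\,e^{-v_i^\top Rv_i/2}.$$
By independence, for a tuple $I=(i_1,\dots,i_j)$ of distinct mean-zero columns,
$$p_I=u^\top E_{i_1}\cdots E_{i_j}u\quad\text{represents}\quad\prod_r\sigma_{i_r}W(\sigma_{i_r}).$$

Expand $\ell_1\cdots\ell_j$ into monomials. Represent each monomial by averaging $p_I/\prod_r\sigma_{i_r}$ over all tuples of distinct columns from the required groups. For a special form, the group consists of the second copy of $x_k$.

Since $j^2=o(\min_l n_l)$, at least half of all tuples from these groups have distinct entries. We obtain a representative $\sum_Iw_Ip_I$ with
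$$\sum_I|w_I|^2\le2T^{-j}\prod_r|\ell_r|^2 .$$
By the Schur test, (4) follows once we show that $\mathbb E[p_Ip_{I'}]\ge0$ and
$$\sum_{I'}\mathbb E[p_Ip_{I'}]\le2j\prod_{r=1}^{j-1}(T+2r)\le2j\,T^{j-1}e^{j^2/T}. \tag{5}$$

To prove (5), rotate so that $u$ is the first basis vector. The $j$ matrices in $p_I$ have $2j$ index slots. Matrix multiplication ties them by the matching $\mathfrak p=\{\{2,3\},\{4,5\},\dots,\{2j,1\}\}$, and slot 1 carries the label 1.

The expectation vanishes unless $I'$ is a reordering of $I$. For each column,
$$\mathbb E[(E_i)_{pq}(E_i)_{p'q'}]=\delta_{pp'}\delta_{qq'}+\delta_{pq'}\delta_{qp'}.$$
Choose a reordering, and one of these two terms for each column. This identifies the slots of $I'$ with those of $I$, and carries the matching of $I'$ to a matching $\mathfrak p'$.

The contribution of this choice counts labellings of the slots. It is nonnegative and at most $T^{\operatorname{cyc}(\mathfrak p\cup\mathfrak p')-1}$, where $\operatorname{cyc}$ is the number of cycles.

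Each $\mathfrak p'$ arises from at most $2j$ choices. Indeed, given the image of the first slot of $I'$, the whole identification is recovered by alternately crossing a matrix and following $\mathfrak p'$. Finally, Wick's formula gives
$$\sum_{\mathfrak p'}T^{\operatorname{cyc}(\mathfrak p\cup\mathfrak p')}=\mathbb E(\chi^2_T)^j=\prod_{r=0}^{j-1}(T+2r).$$
This proves (5), and hence (4).

**Step 3: Local expansions in the hidden region.** Fix $\zeta_0\in Z$ and define probability weights
$$\pi_l=\frac{c\,h_lt_l^2}{|t_l-\zeta_0|^2\,\Psi(\zeta_0)}.$$
If $\zeta_0$ is an atom of $H$, put all the weight on that atom instead. Consider the forms
$$A(\zeta)=\sum_l\pi_l(t_l-\zeta)W(t_l),\qquad B=\sum_l\pi_lW(t_l).$$
Since $n_l/T\to ch_l$,
$$|A(\zeta_0)|^2\to1/\Psi(\zeta_0)<1 .$$
This is where the hidden region enters.

By compactness, $Z$ is covered by finitely many discs $D$, each with its own $A_D$ and $B_D$. For some $r<1$ and all large $T$, they satisfy $|A_D(\zeta)|\le r$ on $D$ and $|B_D|\le C$.

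As rational functions of $R$, we have $W(\zeta)-W(t)=(t-\zeta)W(t)W(\zeta)$. Averaging over $t$ with weights $\pi_l$ gives $W(\zeta)(1-A_D(\zeta))=B_D$. Hence
$$G_D(\zeta):=B_D\sum_{j<L}A_D(\zeta)^j=W(\zeta)\big(1-A_D(\zeta)^L\big),$$
and consequently
$$G_D-G_{D'}=G_DA_{D'}^L-G_{D'}A_D^L .$$
Both sides of the last identity are polynomials in the $W(t_l)$, so it holds for all admissible $R$ and all complex $\zeta$. Applying (4) gives
$$\begin{aligned}
\|G_D(\zeta)\|_*&\le CT^{-1/2} &&\text{for }\zeta\in D,\\
\|G_D(\zeta)-G_{D'}(\zeta)\|_*&\le CLr^L &&\text{for }\zeta\in D\cap D',\\
\|W(x_k)-G_D(x_k)\|_*&\le CLr^L &&\text{for }x_k\in D.
\end{aligned}\tag{6}$$

**Step 4: Gluing.** Take smooth $\chi_D\ge0$, compactly supported in $D$, that sum to one near $Z$. Put $G=\sum_D\chi_DG_D$, which takes values in a finite-dimensional space. The Cauchy–Pompeiu formula gives
$$\sum_k\xi_kG(x_k)=\frac1\pi\int_{\mathbb C}f(\zeta)\,\bar\partial G(\zeta)\,dA(\zeta),\qquad\bar\partial G=\sum_D(\bar\partial\chi_D)G_D .$$

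On $Z$ we have $\sum_D\bar\partial\chi_D=0$, so the second line of (6) gives $\|\bar\partial G\|_*\le CLr^L$. Moreover $\int_Z|f|\,dA\le C\sum_k|\xi_k|=O(1)$.

Off $Z$, the function $\bar\partial G$ has bounded support and seminorm at most $CT^{-1/2}$. Using also the third line of (6),
$$\Big\|\sum_k\xi_kW(x_k)\Big\|_*\le CT^{-1/2}\sup_{\mathbb C\setminus Z}|f|+O(Lr^L).$$
Since $TLr^L\to0$, the result follows from (3). ∎

### C. Proof of Theorem 2

**Lemma: Extrapolation.** Let Assumption 1 hold. Let $\mathcal A$ be a compact set, disjoint from $\mathcal I\cup V$, on which $\omega>p>0$. Then
$$\sup_{\mathcal A}|m_{\hat\nu}-m_\nu|=O_P(T^{-p/2}).$$

*Proof.* Let compact sets $F_n$ increase to $V$, and put $O_n=\{|\zeta|<n,\ \operatorname{dist}(\zeta,\mathcal I)>1/n\}$. Let $p_n(\zeta)$ be the probability of hitting $F_n$ before leaving $O_n$. It increases to the probability of hitting $V$ before $\mathcal I$.

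That limit equals $\omega(\zeta)$. Indeed, $\Psi(x+iy)$ is strictly decreasing in $|y|$, so every point outside $U$ is the endpoint of an open vertical ray in $V$. Brownian motion started at the endpoint of a ray hits the ray immediately.

For large $n$, $p_n$ is harmonic near $\mathcal A$. By compactness, $p_n>p$ on $\mathcal A$ for some $n$. On $O_n$,
$$|m_{\hat\nu}-m_\nu|\le2s^2\sup_{x\in\mathcal I}\frac{x}{|x-\zeta|}\le C_n .$$
Apply the two-constants theorem on $O_n\setminus F_n$, together with Theorem 1(a). ∎

**Upper bound.** Take $\mathcal A=\{-\lambda\}$ and $p$ close to $\omega:=\omega(-\lambda)$.

**Lower bound when $\omega=1$.** Fix an admissible $\Sigma$. Compare $\mu=s\sqrt{\sigma_1}\,u_1$ with $(1-T^{-1/2}/\log T)\mu$. The Kullback–Leibler divergence tends to zero, while the targets differ by order $T^{-1/2}/\log T$. Le Cam's two-point argument applies.

**Lower bound when $\omega<1$.** Fix $\beta\in(\omega/2,1/2)$. We construct indistinguishable markets whose targets differ by order $T^{-\beta}$.

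*Step 1: A compact part of the hidden region.* Let $(x_-,x_+)$ be the component of $U\cap\mathbb R$ containing $-\lambda$. The vertical lines through its finite endpoints miss $U$. So Brownian motion from $-\lambda$ can exit $U$ on the real axis only at $x_\pm$, which has probability zero. It also misses the point $a$ almost surely.

Hence with probability $1-\omega$ it hits $\mathcal I\setminus\{a\}$ strictly before leaving $U$. By exhaustion, we can choose:

- a bounded open set $U'\ni-\lambda$, symmetric under conjugation, whose closed $\varrho$-neighbourhood $Z$ lies in $U$ for some $\varrho>0$;
- a compact set $\mathcal I'\subset(\mathcal I\setminus\{a\})\cap U'$;
- a number $\delta>0$,

such that the probability $\omega'$ of leaving $U'$ before hitting $\mathcal I'$ satisfies $(\frac12+\delta)\omega'<\beta$.

*Step 2: Duality.* Let $\mathcal C$ be the set of functions analytic on $U'$ and bounded there by $T^{1/2+\delta-\beta}$. Suppose some $q\in\mathcal C$ is within $2T^{-\beta}$ of $1/(x+\lambda)$ on $\mathcal I'$. The two-constants theorem on $U'\setminus\mathcal I'$, applied to $1-(\zeta+\lambda)q(\zeta)$ at $\zeta=-\lambda$, gives
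$$1\le CT^{-\beta+(1/2+\delta)\omega'}.$$
This is false for large $T$.

The set $\mathcal C$ is convex and balanced. The Hahn–Banach theorem in $C(\mathcal I')$ therefore gives a complex measure $\xi$ of norm one with
$$\Big|\int\frac{d\xi}{x+\lambda}\Big|\ge T^{-\beta}+\sup_{q\in\mathcal C}\Big|\int q\,d\xi\Big| .$$
Multiply $\xi$ by a scalar of modulus at most one so that $m_\xi(-\lambda)=T^{-\beta}$. Then the supremum is at most $T^{-\beta}$. For $\zeta\notin Z$, the function $\varrho T^{1/2+\delta-\beta}/(\cdot-\zeta)$ belongs to $\mathcal C$. Thus
$$\|\xi\|\le1,\qquad m_\xi(-\lambda)=T^{-\beta},\qquad\sup_{\mathbb C\setminus Z}|m_\xi|\le\varrho^{-1}T^{-1/2-\delta}. \tag{7}$$
By the symmetry of $Z$, the real part of $\xi$ also satisfies (7). So take $\xi$ real.

*Step 3: Finitely many atoms.* Split $\mathcal I'$ into a fixed number of pieces of diameter at most $\min(\varrho,a)/2$, and let $J=\lceil2\log_2T\rceil$. By Carathéodory's theorem, on each piece we can replace $\xi^+$ and $\xi^-$ by positive measures on $O(J)$ points of its closure, keeping the moments of orders $0,\dots,J$.

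A geometric expansion of $1/(x-\zeta)$ shows that this changes $m_\xi$ by $O(T^{-2})$, both at $-\lambda$ and off $Z$. Multiply the two resulting measures by $as^2$ and call them $\nu_1$ and $\nu_0$. They have $O(\log T)$ atoms and satisfy $\int d\nu_j/x\le s^2$.

*Step 4: Indistinguishability.* If $H$ has finite support, Theorem 1(b) and (7) give $d_{TV}(P_0,P_1)\to0$.

Otherwise take finitely supported $H_n\to H$ on $\mathcal I$. The map $(H,\zeta)\mapsto\Psi(\zeta)$ is jointly lower semicontinuous, as one sees by truncating the integrand. So $Z$ lies in the hidden region of $H_n$ for large $n$. Apply Theorem 1(b) to each such $H_n$, and let $n$ grow slowly enough with $T$. The resulting markets satisfy Assumption 1 with limit $H$, and again $d_{TV}\to0$.

The target is rotation invariant, and its two values differ by $as^2T^{-\beta}(1+o(1))$. Under one of $P_0,P_1$, any estimator errs by at least half this gap with probability at least $1/2-o(1)$. The same then holds for some fixed rotation. Choose $\beta<\omega/2+\varepsilon$. ∎

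### D. Proofs of the corollaries

**Corollary 1.** In the coordinate $x=(\zeta-\sigma_e^2)/(\sqrt c\,\sigma_e^2)$, the set $U\setminus\mathcal I$ is the unit disc slit along $[0,1)$. The origin becomes $x=-c^{-1/2}$, which lies in the disc only if $c>1$.

The square root maps the slit disc onto the upper half-disc. The bounded harmonic function $\frac4\pi\operatorname{Im}\operatorname{artanh}\sqrt x$ equals $0$ on the slit and $1$ on the circle. Hence $\omega(0)=\frac4\pi\arctan(c^{-1/4})$ for $c>1$.

In the construction of Appendix C, $\Sigma-\sigma_e^2I$ has rank $O(\log T)$. Its nonzero eigenvalues lie in $(0,\sqrt c\,\sigma_e^2)$, and its range contains $\mu$. These markets therefore satisfy Assumption 2 with $\alpha=0$. For $c\le1$, use the two-point bound with $\Sigma=\sigma_e^2I$. ∎

**Corollary 2.** If $\Psi(\zeta)>1$, then $\zeta\in tD_1$ for some $t\in[a,b]$, where $D_1=\{|\zeta-1|<\sqrt c\}$. Since $D_1$ is convex and contains $0$, we have $tD_1\subset bD_1$. So every hidden region is contained in that of $H=\delta_b$, and this $H$ minimizes $\omega(0)$.

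Every sequence of markets has a subsequence with a limiting spectrum. By Theorem 2, the exponent is therefore half the value of $\omega(0)$ for $H=\delta_b$.

In the coordinate $x=(b-\zeta)/(b\sqrt c)$, the domain is the unit disc minus $[0,r]$, and the origin becomes $c^{-1/2}$. The Schwarz–Christoffel map $\Phi$ sends the upper half-plane to a rectangle. By reflection, $\operatorname{Re}\Phi$ is bounded and harmonic off $[0,r]\cup[1/r,\infty)$. It is zero on the first slit and constant on the second.

Inversion in the unit circle exchanges the slits. So on the circle $\operatorname{Re}\Phi$ equals half that constant, which is $\Phi(1)$. Hence $\omega(0)=\Phi(c^{-1/2})/\Phi(1)$. ∎

### E. Proof of Theorem 3

Assumption 1 holds with $\mathcal I=[1,\infty)$, $H=\delta_1$ and $s^2=s_F^2+1$. Use the coordinate $x=(\zeta-1)/\sqrt c$, in which $U$ is the unit disc. The premium measure has mass $\|\alpha\|^2$ at $x=0$, and the bound on the factors reads
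$$\int_{x>0}\frac{d\nu}{x}\le\sqrt c\,s_F^2. \tag{8}$$
Fix a small $\varepsilon>0$ and put $\vartheta=e^{-\pi/\varepsilon}$.

**The test.** Let $\kappa=(1-\varepsilon)\pi^{-1}\log T$ and
$$\varphi(x)=(1-x)^{\varepsilon\kappa}\,\frac{\sin^2(\kappa\operatorname{artanh}\sqrt x)}{\kappa^2x}.$$
This function is analytic in the disc and continuous on its closure. It has $\varphi(0)=1$, and $0\le x\varphi(x)\le\kappa^{-2}$ on $[0,1)$. So $\int_{[0,1)}\varphi\,d\nu$ is at most $\sqrt c\,s_F^2/\kappa^2$ under the null, and at least $\|\alpha\|^2$ under the alternative.

With $f=m_{\hat\nu}-m_\nu$, Cauchy's formula gives
$$\int_{[0,1)}\varphi\,d(\hat\nu-\nu)=-\frac{\sqrt c}{2\pi i}\oint_{|x|=1}\varphi(x)\,f(1+\sqrt c\,x)\,dx .$$
On the circle, $|\varphi|\le|1-x|^{\varepsilon\kappa}e^{\pi\kappa/2}$, and the integrals defining $f$ are absolutely bounded by $C/|1-x|$. This justifies the exchange of integrals.

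The arc $|1-x|<\vartheta$ contributes $O(e^{-\pi\kappa/2})$. On the remaining arc $\Psi=1$ and $\omega=1$, so the Lemma gives $|f|=O_P(T^{-1/2+\varepsilon/10})$ uniformly. That arc contributes
$$2^{\varepsilon\kappa}e^{\pi\kappa/2}\,O_P(T^{-1/2+\varepsilon/10})=O_P(T^{-\varepsilon/10}).$$

Thus $\int_{[0,1)}\varphi\,d\hat\nu$ has error $o_P(\log^{-2}T)$ along every admissible sequence. Thresholding it separates the hypotheses whenever $\rho>\pi c^{1/4}s_F/(1-\varepsilon)$.

**The lower bound.** Now let $\kappa=(1-3\varepsilon)^{-1}\pi^{-1}\log T$ and
$$h(x)=\frac{(1-x)^{\varepsilon\kappa}}{\sqrt x\,\sin(2\kappa\operatorname{artanh}\sqrt x)}.$$
This function is meromorphic in the disc, with simple poles at $x_j=\tanh^2(j\pi/2\kappa)$ for $j\ge0$. The residue is $1/(2\kappa)$ for $j=0$ and $(-1)^j(1-x_j)^{1+\varepsilon\kappa}/\kappa$ for $j\ge1$.

Choose $r_0<1$ such that $|\operatorname{Im}\operatorname{artanh}\sqrt x|\ge(1-\varepsilon)\pi/4$ whenever $r_0\le|x|<1$ and $|1-x|\ge\vartheta$. For large $T$, pick $r\in[r_0,(1+r_0)/2]$ with $2\kappa\operatorname{artanh}\sqrt r\in\pi/2+\pi\mathbb Z$.

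On the circle $|x|=r$, the sine has modulus at least $1/2$. To see this, write $x=re^{i\phi}$ with $|\phi|\le\pi$, and $\operatorname{artanh}\sqrt x=A+iB$. The squared modulus is $\sin^2(2\kappa A)+\sinh^2(2\kappa B)$, which is at least one if $2\kappa|B|\ge1$. Otherwise $\phi=O(1/\kappa)$. Since $A$ is even and smooth in $\phi$, we then have $2\kappa A\in\pi/2+\pi\mathbb Z+O(1/\kappa)$.

Treating $|1-x|<\vartheta$ and $|1-x|\ge\vartheta$ separately, we get
$$\sup_{|x|=r}|h|\le Ce^{-\pi\kappa}+C\,2^{\varepsilon\kappa}e^{-(1-\varepsilon)\pi\kappa/2}=o(T^{-1/2}).$$

Put $\eta=\sqrt c\,s_F^2/\kappa^2$ and
$$\xi=2\kappa\eta\sum_{x_j<r}\operatorname{Res}(h,x_j)\,\delta_{x_j}.$$
This measure has $O(\log T)$ atoms and bounded mass. By the residue theorem, its Stieltjes transform is $o(T^{-1/2})$ uniformly on $|x|>(3+r_0)/4$. By Theorem 1(b), the markets built from $\nu_0=\xi^-$ and $\nu_1=\xi^+$ satisfy $d_{TV}\to0$.

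The measure $\nu_0$ sits on the odd $j$, so it has no mass at zero. It satisfies (8), because
$$\int\frac{d\nu_0}x\le2\eta\sum_{j\text{ odd}}\frac1{\sinh^2(j\pi/2\kappa)}\le\frac{8\eta\kappa^2}{\pi^2}\sum_{j\text{ odd}}\frac1{j^2}=\sqrt c\,s_F^2 .$$
The corresponding sum over even $j\ge2$ is smaller, so $\nu_1$ also satisfies (8). Its mass at zero is $\eta$, which means
$$\|\alpha\|=(1-3\varepsilon)\,\pi c^{1/4}s_F/\log T .$$
Both markets have $O(\log T)\le K_T$ factors. Since $\varepsilon$ was arbitrary, both claims follow. ∎

## References

- Bai, Z., Liu, H. and Wong, W.-K. (2009). Enhancement of the applicability of Markowitz's portfolio optimization by utilizing random matrix theory. *Mathematical Finance* 19.
- Bai, Z., Miao, B. and Pan, G. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Annals of Probability* 35.
- Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *Journal of Multivariate Analysis* 106.
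- Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* 227.
- Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER Working Paper 33070.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints. *Annals of Statistics* 38.
- Hansen, L. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy* 99.
- Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
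- Kozak, S., Nagel, S. and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics* 135.
- Lettau, M. and Pelger, M. (2020). Estimating latent asset-pricing factors. *Journal of Econometrics* 218.
- Liu, A., Yan, G. and Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.
- Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory* 54.
- Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168.
- Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41.
- Pelger, M. and Lettau, M. (2017). Estimating asset pricing factors from large-dimensional panel data. UC Berkeley Risk Seminar.
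- Pesaran, M. H. and Yamagata, T. (2023). Testing for alpha in linear factor pricing models with a large number of securities. *Journal of Financial Econometrics*.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.
- Silverstein, J. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
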